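# Log-concave sampling: MALA with a random step size is fast from every start

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider sampling from a smooth, strongly log-concave density on $\mathbb R^d$ with condition number $\kappa$, using the Metropolis-adjusted Langevin algorithm (MALA) with a proposal scale drawn uniformly at random in each iteration. We prove that this chain reaches total variation error $\delta$ from every starting point $x_0$ in $O\big(\frac Km\log\frac{\kappa d+m|x_0-x^\star|^2}{\delta}\big)$ steps. Here $x^\star$ is the mode, $m$ is the strong convexity parameter, and $K$ is the geometric mean of bounds on the operator norm, the Frobenius norm and the trace of the Hessian. One always has $K/m\le\kappa\sqrt d$. With a constant step size, about $\kappa d$ steps are known to be necessary from a worst-case start. For Hessians with few large eigenvalues, our bound is polynomially smaller than the earlier bounds for MALA from a warm start. When a warm start is available, we show that $K$ can be replaced by the Frobenius bound alone, also for a constant step size.

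## 1 Introduction

Bayesian inference and many other Monte Carlo tasks require samples from a density $\pi\propto e^{-f}$ that is known only up to normalization. When gradients are available, a standard method is MALA (Roberts and Tweedie, 1996). It proposes an Euler step of the Langevin diffusion and applies an accept-reject correction, so that the target is exactly stationary. We study the number of iterations it needs when $f$ is $m$-strongly convex and $L$-smooth, with $\kappa=L/m$.

Dwivedi, Chen, Wainwright and Yu (2019) proved that about $\max\{\kappa d,\kappa^{3/2}\sqrt d\}\log(\beta/\delta)$ iterations suffice from a $\beta$-warm start. Chewi et al. (2021) reduced the dimension dependence to $\sqrt d$. Wu, Schmidler and Chen (2022) obtained the rate $\kappa\sqrt d$ and a matching lower bound, up to logarithms. Chen and Gatmiry (2023) refined the rate to $\sqrt{L\Upsilon}/m$, where $\Upsilon$ bounds the trace of the Hessian. All of these bounds grow at least linearly in $\log\beta$, which is typically of order $d$ for simple initializations and is infinite for a deterministic one.

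For a Gaussian start at the mode, Chen et al. (2020) and Lee, Shen and Tian (2020) gave bounds that are nearly linear in $d$. Lee, Shen and Tian (2021) then showed that for every constant step size, some target and some $e^d$-warm start require $\Omega(\kappa d/\log^2d)$ iterations, provided that $10\le\kappa=O(d^4)$. Altschuler and Chewi (2024) avoid this obstruction by first running a different, unadjusted chain.

Random step sizes were studied by Grazzi, Livingstone and Riou-Durand (2026). The work closest to ours is that of Qin (2026), who proved that MALA with a uniformly random step size has spectral gap at least of order $1/(\kappa\sqrt{d\log(\kappa d)})$. The resulting mixing bound is again linear in $\log\beta$.

**Our contributions:** Our main result removes the warm start. A single reversible MALA kernel with a random step size mixes from every point in $O(\kappa\sqrt d)$ iterations, up to one logarithmic factor. Its tuning depends on neither the start nor the accuracy. The actual rate is $(LF\Upsilon)^{1/3}/m$, where $F$ bounds the Frobenius norm of the Hessian. This rate is never larger than the warm-start rate $\sqrt{L\Upsilon}/m$, and it can be polynomially smaller. Our second result gives the rate $F/m$ from a warm start, for both random and constant step sizes, and it extends to weakly log-concave targets.

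These are results about MALA. More elaborate samplers have smaller worst-case query complexity (Chen, Chewi, Rakhlin and Zhang, 2026; OpenAI, 2026), and we do not improve on them.

Section 2 describes the algorithm and the assumptions. Section 3 states the results, Section 4 proves them, and Section 5 lists open questions. Appendix A states the standard facts that we use.

**Notation:** We write $|\cdot|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. The Jacobian of a vector field $w$ is $\nabla w$. The target distribution is $\Pi$, and $H=\nabla^2f$. The letters $c,C$ denote positive universal constants that may change from line to line.

## 2 Background and problem set-up

### 2.1 Markov chains and mixing

A distribution $\mu_0$ is *$\beta$-warm* if $\mu_0\le\beta\,\Pi$. For a $\Pi$-reversible kernel $P$, the Dirichlet form is
$$\mathcal E(\psi)=\langle\psi,(I-P)\psi\rangle_{L^2(\Pi)}=\tfrac12\iint(\psi(y)-\psi(x))^2P(x,dy)\,\Pi(dx).$$
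The spectral gap is the infimum of $\mathcal E(\psi)/\operatorname{Var}_\Pi(\psi)$. If $P$ is lazy and has gap at least $\gamma$, it contracts centered functions in $L^2(\Pi)$ by the factor $e^{-\gamma}$. In that case $\|\mu_0P^k-\Pi\|_{\rm TV}\le\sqrt\beta\,e^{-\gamma k}$ for every $\beta$-warm $\mu_0$.

### 2.2 MALA with a random step size

We parametrize the step size $h$ by the *scale* $t=\sqrt{2h}$. Let $q_t(x,\cdot)$ be the density of $\mathcal N(x-\frac{t^2}2\nabla f(x),\,t^2I)$. The acceptance probability is $\alpha_t=\min\{1,e^{R_t}\}$, where
$$R_t(x,y)=f(x)-f(y)+\tfrac12\langle\nabla f(x)+\nabla f(y),\,y-x\rangle+\tfrac{t^2}8\big(|\nabla f(x)|^2-|\nabla f(y)|^2\big).\tag{1}$$

**Algorithm 1** (one iteration from $x_n$, with maximal scale $t_0$).

1. With probability $1/2$, set $x_{n+1}=x_n$ and end the iteration.
2. Draw $t\sim\mathrm{Unif}(0,t_0)$ and $\xi\sim\mathcal N(0,I)$, and propose $y=x_n+t\xi-\frac{t^2}2\nabla f(x_n)$.
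3. Set $x_{n+1}=y$ with probability $\alpha_t(x_n,y)$, and $x_{n+1}=x_n$ otherwise.

From now on $P$ denotes this kernel. It is a mixture of lazy MALA kernels and is therefore $\Pi$-reversible. An iteration costs at most one new evaluation of $f$ and $\nabla f$.

### 2.3 Problem set-up

We assume that $f\in C^2(\mathbb R^d)$, that $e^{-f}$ is integrable, and that for all $x$
$$mI\preceq H(x)\preceq LI,\qquad |H(x)|\le F,\qquad\operatorname{tr}H(x)\le\Upsilon,\tag{2}$$
with $m\ge0$. We take the bounds to satisfy $L\le F\le\sqrt{L\Upsilon}$ and $\Upsilon\le\sqrt d\,F$. These relations hold for the smallest admissible bounds. They also hold for the choice $F=L\sqrt d$, $\Upsilon=Ld$, which is always admissible. Define
$$K=(LF\Upsilon)^{1/3},\qquad\text{so that}\qquad m\sqrt d\le F\le K\le\sqrt{L\Upsilon}\le L\sqrt d.\tag{3}$$

Let $C_{\rm P}$ be the smallest constant such that $\operatorname{Var}_\Pi(u)\le C_{\rm P}\int|\nabla u|^2d\Pi$ for all $u\in H^1(\Pi)$. If $m>0$, then $C_{\rm P}\le1/m$. Integration by parts gives $\mathbb E_\Pi\nabla f=0$ and $\mathbb E_\Pi\langle x-\mathbb E_\Pi x,\nabla f(x)\rangle=d$. The Cauchy–Schwarz and Poincaré inequalities then give
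$$C_{\rm P}F\ge\sqrt d.\tag{4}$$

| Reference | Step size | Start | Order of the number of iterations |
|---|---|---|---|
| Dwivedi et al. (2019) | constant | $\beta$-warm, $\log\frac\beta\delta\lesssim d$ | $\max\{\kappa d,\kappa^{3/2}\sqrt d\}\log\frac\beta\delta$ |
| Wu et al. (2022) | constant | $\beta$-warm | $\kappa\sqrt d\,\log^3\frac{\kappa d\beta}\delta$ |
| Chen and Gatmiry (2023) | constant | $\beta$-warm | $\big(\frac{\sqrt{L\Upsilon}}m+\kappa\log\frac{\kappa d\beta}\delta\big)\log\frac\beta\delta$ |
| Lee et al. (2021) | constant | worst $e^d$-warm | at least $\kappa d/\log^2d$ |
| Qin (2026) | random | $\beta$-warm | $\kappa\sqrt{d\log(\kappa d)}\,\log\frac\beta\delta$ |
| Theorem 1 | random | any point $x_0$ | $\frac Km\log\frac{\kappa d+m\lvert x_0-x^\star\rvert^2}\delta$ |
| Theorem 2(a) | random | $\beta$-warm | $\frac Fm\log\frac\beta\delta$ |
| Theorem 2(b) | constant | $\beta$-warm | $\frac Fm\log^3\frac{\kappa d\beta}\delta$ |

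*Table 1. Mixing time bounds for MALA when $m>0$.*

## 3 Main results

Throughout, $\varepsilon>0$ is a sufficiently small universal constant, and $\delta\in(0,1/2]$.

### 3.1 Mixing time bounds for an arbitrary start

**Theorem 1.** *Assume (2) with $m>0$, and run Algorithm 1 with $t_0^2=\varepsilon/K$. Then for every $x_0\in\mathbb R^d$ we have $\|P^k(x_0,\cdot)-\Pi\|_{\rm TV}\le\delta$ whenever*
$$k\ \ge\ C\,\frac Km\,\log\frac{\kappa d+m|x_0-x^\star|^2}{\delta}.$$

The proof is in Section 4.2, as is the proof of the following consequence.

**Corollary 1.** *For the same chain and every $\beta$-warm $\mu_0$, we have $\|\mu_0P^k-\Pi\|_{\rm TV}\le\delta$ whenever*
$$k\ \ge\ C\,\frac Km\,\log\frac{\min\{\beta,\ \kappa d+\log\beta\}}{\delta}.$$

If only $L$ is known, take $K=L\sqrt d$, so that $K/m=\kappa\sqrt d$. In this form both results extend to continuously differentiable $f$ with an $L$-Lipschitz gradient. Indeed, mollification preserves $m$ and $L$, the modes converge, and the targets and the $k$-step laws converge in total variation.

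For $\beta=e^d$ and constant $\delta$, Corollary 1 gives $O(\kappa\sqrt d\log(\kappa d))$ iterations. By the lower bound of Lee et al. (2021), no constant step size has this guarantee, so some variation of the step size is necessary.

To see the effect of $K$, suppose that all eigenvalues of $H(x)$ are of order one, except for a bounded number that are as large as $\sqrt d$. Then $L\asymp F\asymp\sqrt d$ and $\Upsilon\asymp d$. The warm-start rates $\kappa d$, $\kappa\sqrt d$ and $\sqrt{L\Upsilon}/m$ are of order $d^{3/2}$, $d$ and $d^{3/4}$. Theorem 1 gives $d^{2/3}$ with no warm start.

### 3.2 Warm starts and weakly log-concave densities

From a warm start, the trace plays no role and strong convexity is not needed.

**Theorem 2.** *Assume (2) with $m\ge0$, and let $\mu_0$ be $\beta$-warm.*

*(a) Algorithm 1 with $t_0^2=\varepsilon/F$ has total variation error at most $\delta$ for all $k\ge C\,C_{\rm P}F\log(\beta/\delta)$.*

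*(b) Let $n=\lceil C\log(C_{\rm P}F\beta/\delta)\rceil$. Lazy MALA with the constant step size $h=c/(Fn^2)$ has total variation error at most $\delta$ for all $k\ge C\,C_{\rm P}Fn^2\log(\beta/\delta)$.*

The proof is in Section 4.8. In the example above, both parts give the rate $d^{1/2}$, up to logarithms.

## 4 Proofs

The proof of Theorem 1 has two parts. The first shows that the chain makes long moves at a constant rate, wherever it starts. A distribution concentrated on states with frequent rejections must have an irregular score $\nabla\log\nu$. Accepted moves at smaller scales convert this irregularity into a loss of Fisher information, and we bound the total Fisher information that the chain can create. The second part shows that long moves carry the chain out of small sets, which implies mixing.

### 4.1 Local scales and auxiliary results

Throughout Section 4 we assume $t_0^2F\le\varepsilon$ and $0<t\le t_0$. In particular $t^2L\le1$. The constants in Lemmas 1–5 do not depend on $\varepsilon$. For a proposal from $x$ we write
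$$g=\nabla f(x),\qquad y=x+t\xi-\tfrac{t^2}2g,\qquad\Delta=\nabla f(y)-g,\qquad R=R_t(x,y).$$
We use the following substitute for the acceptance probability:
$$a_t(x,y)=\min\Big\{1,\frac{(1+R)_+}{1+t|\Delta|}\Big\}\le\mathbf 1_{\{R>-1\}}\le e\,\alpha_t(x,y),\qquad\bar a_t(x)=\int a_tq_t\,dy.\tag{5}$$

Let $t_j=2^{-j}t_0$ and $I_j=(t_{j+1},t_j]$. Let $\omega_j(x)$ be the average of $\bar a_t(x)$ over $t\in I_j$. Define the *level* of a state and the *good set* by
$$J(x)=\min\{j\ge0:\omega_j(x)\ge1/4\},\qquad G=\{J=0\}.$$
Markov's inequality shows that
$$J(x)=j\ge1\quad\Longrightarrow\quad\bar a_t(x)\le1/2\ \text{ for at least half of all }t\in I_{j-1}.\tag{6}$$

The density of an accepted move from $x$ to $y$ at scale $t$ is $p(x,t,y)=\alpha_tq_t/(2t_0)$. For a scalar or vector function $\psi(t,y)$, put
$$\Gamma_x[\psi]=\int_0^{t_0}\!\!\int|\psi(t,y)|^2\,p(x,t,y)\,dy\,dt.$$
Our first lemma collects one-step estimates that hold at all states.

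**Lemma 1.** *(a) The level is finite, and $J(x)=j\ge1$ implies $t_j^2\Upsilon\ge1/16$. In particular, $2^J\le d^{1/4}$.*

*(b) With the convention $\nabla\log\alpha_t=\mathbf 1_{\{R<0\}}\nabla R$, every $x$ satisfies*
$$\Gamma_x[\nabla_x\log\alpha_t]+\Gamma_x[\nabla_y\log\alpha_t]\le C(L+t_0^2L\Upsilon).$$

*(c) The function $\bar a_t$ is $(C/t)$-Lipschitz. There is a linear operator $A$, taking bounded functions $\psi(t,y)$ to bounded Lipschitz functions of $x$, such that for almost every $x$ with $\omega_j(x)>1/8$ and every constant $z$,*
$$|A\psi(x)-z|^2+t_j^2|\nabla A\psi(x)|^2\le C\,2^j\,\Gamma_x[\psi-z].\tag{7}$$

The next lemma bounds the mass of states with frequent rejections under a general distribution $\nu$. Only the derivative of $w$ appears in the bound, so $\nu$ may be arbitrarily far from $\Pi$. Set $\theta(t)=t^4F^2+t^2L$, and note that $\theta(t)\le2t^2F$.

**Lemma 2.** *Let $\nu\in W^{1,1}(\mathbb R^d)$ be a probability density with $\nabla\nu=(w+r)\nu$, where $w$ is Lipschitz. If $\zeta$ is bounded and Lipschitz and vanishes on $\{\bar a_t>3/4\}$, then*
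$$\int\zeta^2d\nu\le C\theta(t)\int\Big[t^2|\nabla\zeta|^2+\zeta^2\big(t^2|r|^2+t^4|\nabla w|^2\big)\Big]d\nu.$$

Let $\tau_n$ be the scale of the move accepted in iteration $n$, with $\tau_n=0$ if the chain stays. Define
$$T_n=\sum_{i=1}^n\tau_i^2,\qquad M_n=\#\{0\le i<n:\ x_i\in G,\ \tau_{i+1}\in I_0\}.$$
Then $T_n\ge t_0^2M_n/4$.

**Lemma 3.** *If $t_0^2K\le\varepsilon$, there is a universal $c_1>0$ such that for all $x$ and $n$,*
$$\mathbb P_x(M_n\le c_1n)\le2e^{-c_1n/\sqrt d}.$$

For a Borel set $S$, let $\Theta_S$ be the number of times at which the chain is in $G$ strictly before it is first outside $S$.

**Lemma 4.** *(a) The spectral gap of $P$ is at least $c\,t_0^2/C_{\rm P}$.*

*(b) Let $m>0$ and $\gamma=c_2mt_0^2$, where $c_2\le1/2$ is a small universal constant. Then the gap is at least $\gamma$. Moreover, suppose that $\Pi(S)\le e^{-\ell}$ with $\ell\ge\ell_0:=16+\log(2/\gamma)$. Then there is $S'\subseteq S$ with $\Pi(S')\le e^{-2\ell}$ such that*
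$$\mathbb E_xe^{\gamma\Theta_S}\le\exp(2+2mt_0^2\ell)\qquad\text{for every }x\notin S'.$$

The last lemma shows that the chain avoids very small sets once $T_n$ is large.

**Lemma 5.** *Let $m>0$ and $T_\circ=m^{-1}\log(1+4d+2m|x_0-x^\star|^2)$. For every Borel set $S$ and every $n\ge1$,*
$$\mathbb P_{x_0}(x_n\in S,\ T_n\ge T_\circ)\le e^{2n}\,\Pi(S)^{1/4}.$$

### 4.2 Proof of Theorem 1

We reduce mixing to hitting a large set, as in Basu, Hermon and Peres (2017). Let $\Lambda$ be the logarithm in the theorem, and let $n=\lceil C'\Lambda/\gamma\rceil$ for a large universal $C'$. By (3), we have $\sqrt d\le1/\gamma\le C\kappa\sqrt d$.

Fix a Borel set $E$ and define
$$S_0=\Big\{x:\ \sup_{k\ge n}|P^k(x,E)-\Pi(E)|>\delta/5\Big\}.$$
The spectral gap and Chebyshev's inequality give $\Pi(S_0)\le25\delta^{-2}\sum_{k\ge n}e^{-2\gamma k}\le e^{-\ell_0}$.

Repeated use of Lemma 4(b) produces sets $S_0\supseteq S_1\supseteq\cdots$ with $\Pi(S_i)\le e^{-\ell_i}$, where $\ell_i=2^i\ell_0$. Let $i_*$ be the first index with $\ell_{i_*}\ge12n$. Since $\ell_0\le n$, we have $\ell_{i_*}\le24n$ and $i_*\le C\Lambda$. Apply the strong Markov property at the successive exits from $S_{i_*-1},\dots,S_1$. This gives
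$$\mathbb E_xe^{\gamma\Theta_{S_0}}\le\exp(2i_*+48mt_0^2n)\le e^{C\Lambda}\qquad\text{for every }x\notin S_{i_*}.\tag{8}$$

By Lemma 3, with probability at least $1-\delta/5$ we have $T_n\ge c_1t_0^2n/4\ge T_\circ$. Lemma 5 therefore gives
$$\mathbb P_{x_0}(x_n\in S_{i_*})\le\delta/5+e^{2n-3n}\le2\delta/5.$$

Now start the chain from any $x\notin S_{i_*}$. If it stays in $S_0$ for $n'$ steps, then $\Theta_{S_0}\ge M_{n'}$. By Lemma 3 and (8), this event has probability at most
$$2e^{-c_1n'/\sqrt d}+e^{C\Lambda-c_1\gamma n'}.$$
This is at most $2\delta/5$ when $n'$ is a sufficiently large universal multiple of $n$.

Thus the chain from $x_0$ visits $S_0^c$ by time $n+n'$ with probability at least $1-4\delta/5$. The strong Markov property and the definition of $S_0$ give $|P^k(x_0,E)-\Pi(E)|\le\delta$ for all $k\ge2n+n'$. Since $E$ is arbitrary and $1/\gamma\le CK/m$, the theorem follows. ∎

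*Proof of Corollary 1.* The bound with $\log(\beta/\delta)$ follows from the spectral gap. By fact (A3), a $\beta$-warm start satisfies $m|x_0-x^\star|^2\le C(d+\log(2\beta/\delta))$ with probability at least $1-\delta/2$. The other bound follows by applying Theorem 1, with accuracy $\delta/2$, to each such $x_0$. ∎

### 4.3 Proof of Lemma 1

Fix $x$, and put $v=y-x-\frac{t^2}2\nabla f(y)=t\xi-t^2g-\frac{t^2}2\Delta$. Rearranging and differentiating (1) gives
$$R=f(x)-f(y)-\langle\nabla f(y),x-y\rangle-\tfrac t2\langle\Delta,\xi\rangle-\tfrac{t^2}8|\Delta|^2,\tag{9}$$
$$\nabla_xR=-\tfrac12\Delta+\tfrac t2H(x)\xi,\qquad\nabla_yR=-\tfrac12\Delta+\tfrac12H(y)v.\tag{10}$$
We claim that there is $Z=Z(t,\xi)\ge0$ with $\mathbb E_\xi Z\le4t^2\Upsilon$ such that
$$t\langle\Delta,\xi\rangle\le\frac{|\Delta|^2}{4L}+Z,\qquad R\ge\frac{|\Delta|^2}{4L}-\frac Z2.\tag{11}$$

To see this, write $\Delta=\Delta_0+\Delta_1$, where $\Delta_0=\nabla f(x-\frac{t^2}2g)-g$ does not depend on $\xi$. Put $Z_1=t\langle\Delta_1,\xi\rangle$. Fact (A1) gives $Z_1\ge|\Delta_1|^2/L$, and Gaussian integration by parts gives $\mathbb EZ_1=t^2\,\mathbb E\operatorname{tr}H(y)\le t^2\Upsilon$. Write $\langle\Delta_0,\xi\rangle=|\Delta_0|\xi_0$, where $\xi_0$ is standard normal. Then
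$$t\langle\Delta_0,\xi\rangle\le\frac{|\Delta_0|^2}{8L}+2t^2L\xi_0^2\le\frac{|\Delta|^2}{4L}+\frac{Z_1}4+2t^2L\xi_0^2.$$
So $Z=\frac54Z_1+2t^2L\xi_0^2$ satisfies the first inequality in (11). The second follows from the first, together with (9), (A1) and $t^2L\le1$.

**Part (a).** By (5) and (11), we have $1-a_t\le(t|\Delta|-R)_+\le t^2L+Z/2$. Hence $1-\bar a_t\le3t^2\Upsilon$, and $J$ is finite. If $J(x)=j\ge1$, then $\omega_{j-1}(x)<1/4$, which forces $t_{j-1}^2\Upsilon\ge1/4$. It follows that $4^j\le16t_0^2\Upsilon\le16\varepsilon\sqrt d\le\sqrt d$.

**Part (b).** On $\{R<0\}$, (11) gives $|\Delta|^2\le2LZ$. Also, $t^2\,\mathbb E|H(x)\xi|^2\le t_0^2L\Upsilon$. By (10), it remains to control $H(y)v$.

This term has no bound uniform in $x$ for a given $t$ and $\xi$, so we use the average over $t$. Differentiate $R$ in $t$ with $x$ and $\xi$ fixed. Since $t\,dy/dt=t\xi-t^2g=v+\frac{t^2}2\Delta$, we obtain
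$$t\frac{dR}{dt}=\tfrac12\langle H(y)v,v\rangle+\tfrac{t^2}4\langle H(y)v,\Delta\rangle-\tfrac t2\langle\Delta,\xi\rangle-\tfrac{t^2}4|\Delta|^2.$$
Using $\langle Hv,v\rangle\ge|Hv|^2/L$ and Young's inequality, we get
$$t\frac{dR}{dt}\ge\frac{|H(y)v|^2}{4L}-\tfrac t2\langle\Delta,\xi\rangle-\tfrac{t^2}2|\Delta|^2.$$
On $\{R<0\}$, the last two terms sum to at least $-2Z$, by (11). Along this curve, $\alpha=e^{\min\{R,0\}}$ is Lipschitz in $t$. Hence for almost every $t$,
$$\alpha\,\mathbf 1_{\{R<0\}}|H(y)v|^2\le4L\,t\frac{d\alpha}{dt}+8LZ.$$
Integration by parts gives $t_0^{-1}\int_0^{t_0}t\,\frac{d\alpha}{dt}\,dt\le1$. Averaging over $t$ and then over $\xi$ proves (b).

**Part (c).** Let $\partial$ denote the derivative in $x$ along a unit vector $u$, with $y$ fixed. Then $\partial\log q_t=t^{-1}\langle u-\frac{t^2}2H(x)u,\xi\rangle$. Where $0<a_t<1$, (10) gives
$$|\partial a_t|\le\frac{|\partial R|+tL}{1+t|\Delta|}\le\frac{2+|\langle t^2H(x)u,\xi\rangle|}t.$$
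Elsewhere, $\partial a_t=0$ almost everywhere on each line. Thus $|\partial(a_tq_t)|\le t^{-1}\Xi\,\mathbf 1_{\{R>-1\}}q_t$ for some $\Xi$ with $\mathbb E_\xi\Xi^2\le16$.

For bounded $\psi$, put $Q_t\psi(x)=\int\psi(y)a_tq_t\,dy$. Integrate the last bound along line segments, and apply Cauchy–Schwarz and (5). This shows that $Q_t\psi$ is Lipschitz and that, almost everywhere,
$$|Q_t\psi(x)|^2+t^2|\nabla Q_t\psi(x)|^2\le C\int|\psi(y)|^2\alpha_tq_t\,dy.\tag{12}$$
Vector functions are treated by summing over coordinates. The case $\psi=1$ gives the Lipschitz bound for $\bar a_t$, and hence $|\nabla\omega_i|\le C/t_i$.

Let $\bar Q_i\psi$ be the average of $Q_t[\psi(t,\cdot)]$ over $t\in I_i$. By (12),
$$|\bar Q_i\psi|^2+t_i^2|\nabla\bar Q_i\psi|^2\le C2^i\,\Gamma_x[\psi].$$
Define
$$\chi_i=\min\{1,(16\omega_i-1)_+\},\qquad\varphi_i=\chi_i\prod_{i'<i}(1-\chi_{i'}),\qquad A\psi=\sum_i\frac{\varphi_i}{\omega_i}\,\bar Q_i\psi.$$
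By (a), the sum is finite and $\sum_i\varphi_i=1$, so $A$ preserves constants. Each coefficient $\varphi_i/\omega_i$, set to zero where $\varphi_i=0$, is at most $16$ and is $(C/t_i)$-Lipschitz.

If $\omega_j(x)>1/8$, all terms with $i>j$ vanish near $x$. Summing the geometric series over $i\le j$ gives (7) for $z=0$. Apply this to $\psi-z$ for rational $z$, and use continuity in $z$. ∎

### 4.4 Proof of Lemma 2

Integration by parts was used to control acceptance under $\Pi$ by Wu et al. (2022) and by Chen and Gatmiry (2023). Here we integrate against $\nu$, and we use convexity to remove the terms that grow with $w+\nabla f$.

Rescale space so that $t=1$. Then $L\le F\le\varepsilon$ and $\theta=F^2+L$. It suffices to prove the following claim.

*Claim. If $\nu$ has compact support and is concentrated on $\{\bar a_1\le3/4\}$, then $D:=\int(|r|^2+|\nabla w|^2)\,d\nu\ge c/\theta$.*

Indeed, for compactly supported $\zeta$, apply the claim to the density proportional to $\zeta^2\nu$, whose score is $w+(r+2\nabla\zeta/\zeta)$. For general $\zeta$, multiply by cutoff functions that increase to one and have gradients tending uniformly to zero.

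To prove the claim, we may assume $D<\infty$. Let $x\sim\nu$ and $\xi\sim\mathcal N(0,I)$ be independent, and let $\|\cdot\|$ be the $L^2$ norm under their joint law. Put $\sigma=F+L\sqrt D$ and $\eta_u=\xi+u\,w(x)$ for $u\in(0,1]$.

**Step 1: two integrations by parts.** Let $b$ be either $w$ or $-\nabla f$, and put $z=x+u\xi+\frac{u^2}2b(x)$. The logarithmic $x$-gradient of the joint density of $(x,z)$ is $(\eta_u+\varrho)/u$, where
$$\varrho=ur+\tfrac{u^2}2(\nabla b)^\top\xi,\qquad\|\varrho\|^2\le D+F^2.$$
Hence $\mathbb E\langle V,\eta_u+\varrho\rangle=-u\,\mathbb E\operatorname{div}_xV$ for the two fields $V(x,z)$ used below. Both are locally Lipschitz in $x$ and grow at most linearly in $z$.

Take $V=\nabla f(z)$, and then integrate by parts in $\xi$. This gives
$$\mathbb E\langle\nabla f(z),\eta_u\rangle=-u\,\mathbb E\langle\nabla f(z),r\rangle-\tfrac{u^3}2\,\mathbb E\operatorname{tr}\big(\nabla b\,H(z)\big).\tag{13}$$
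Next take $V=H(z)^2\eta_u$. This gives
$$\|H(z)\eta_u\|^2+\mathbb E\langle H(z)\eta_u,H(z)\varrho\rangle=\mathbb E\operatorname{tr}\Big[H(z)^2\big(I+\tfrac{u^2}2\nabla b-u^2\nabla w\big)\Big].$$
Since $|H^2|\le LF$, the right side is at most $C(F^2+LF\sqrt D)$. Also $\|H(z)\varrho\|\le\sigma$. Therefore
$$\|H(z)\eta_u\|\le C\sigma.\tag{14}$$

The actual proposal $y$ corresponds to $b=-\nabla f$ and $u=1$. For $b=w$, write $z_u=x+u\xi+\frac{u^2}2w$. Then $z_0=x$ and $dz_u/du=\eta_u$, so (14) gives
$$\|\nabla f(z_u)-\nabla f(z_1)\|\le C\sigma\qquad(0\le u\le1).\tag{15}$$

**Step 2: a lower bound for $R$.** Write $\Delta=U+U'$, where $U=\nabla f(y)-\nabla f(z_1)$ and $U'=\nabla f(z_1)-g$. Since $z_1-y=(w+g)/2$, fact (A1) gives
$$-f(y)\ge-f(z_1)+\tfrac12\langle\nabla f(y),w+g\rangle+\frac{|U|^2}{2L}.$$
Substituting in (9), we obtain
$$R\ge W+\frac{|U|^2}{2L}-\frac{|\Delta|^2}8,\qquad W:=f(x)-f(z_1)+\tfrac12\langle\nabla f(y),\eta_1\rangle+\tfrac12\langle g,\xi\rangle.\tag{16}$$

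We have $f(z_1)-f(x)=\int_0^1\langle\nabla f(z_u),\eta_u\rangle\,du$. Applying (13) to $z_u$ and to $y$ yields
$$\mathbb EW=\int_0^1\Big(u\,\mathbb E\langle\nabla f(z_u)-\nabla f(y),r\rangle+\tfrac{u^3}2\,\mathbb E\operatorname{tr}\big(\nabla w\,H(z_u)\big)\Big)du+\tfrac14\,\mathbb E\operatorname{tr}\big(H(x)H(y)\big).$$
The last term is nonnegative. By (15), it follows that
$$\mathbb EW\ge-C\sqrt D\,(\|U\|+\sigma).\tag{17}$$
Finally, $\nabla_\xi W=\frac12(U-U'+H(y)\eta_1)$ and $\nabla_\xi U=H(y)-H(z_1)$. The Gaussian Poincaré inequality, together with (14) and (15), gives
$$\|W-\mathbb E[W\mid x]\|\le\|U\|+C\sigma,\qquad\|U-\mathbb E[U\mid x]\|\le2F.\tag{18}$$

**Step 3: conditioning on a poor proposal.** Since $\bar a_1(x)\le3/4$, the event $\mathcal B=\{a_1(x,y)\le7/8\}$ has conditional probability at least $1/7$ given $x$. On $\mathcal B$ we have $R\le-\frac18+|\Delta|\le-\frac1{16}+4|\Delta|^2$. Combine this with (16), $|\Delta|^2\le2|U|^2+2|U'|^2$ and $L\le1/40$. The result is
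$$W+\frac{|U|^2}{4L}\le-\frac1{16}+10|U'|^2\qquad\text{on }\mathcal B.\tag{19}$$

Let $\tilde{\mathbb E}$ denote expectation with the density $\mathbf 1_{\mathcal B}/\mathbb P(\mathcal B\mid x)$. This density is at most $7$ and preserves the law of $x$. Put $\lambda^2=\tilde{\mathbb E}|U|^2$. By (18), we have $\|U\|\le\lambda+CF$. Then (17) and (18) give
$$\tilde{\mathbb E}W\ge-C(1+\sqrt D)(\lambda+\sigma).$$
Apply $\tilde{\mathbb E}$ to (19), and maximize over $\lambda$:
$$\frac1{16}\le C\sigma^2+C(1+\sqrt D)(\lambda+\sigma)-\frac{\lambda^2}{4L}\le C\Big(\theta(1+D)+\sqrt{\theta(1+D)}\Big).$$
Thus $\theta(1+D)\ge c$. Since $\theta\le2\varepsilon$, the claim follows for small $\varepsilon$. ∎

### 4.5 Proof of Lemma 3

We follow the score of $x_n$ conditionally on the record $\mathcal G_n=\sigma(\tau_1,\dots,\tau_n)$. We use the representation of a score as a conditional expectation (Stam, 1959; Blachman, 1965). The gradually increasing weight below is modeled on the integration by parts formula of Wang (2014).

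**Step 1: a recursion for the score.** Fix the starting point and a threshold $T_*>0$, and put $b_n=\min\{1,T_n/T_*\}$. We construct square-integrable vectors $s_n$, each a function of the record and of $x_n$, such that for almost every record
$$\mathbb E\big[b_n\nabla\chi(x_n)+\chi(x_n)s_n\ \big|\ \mathcal G_n\big]=0\quad\text{for all bounded Lipschitz }\chi.\tag{20}$$
On $\{b_n=0\}$ we will have $s_n=0$. On $\{b_n>0\}$ a move has occurred, so the conditional law of $x_n$ has a density. It is therefore enough to check (20) for $\chi\in C_c^\infty$, and (20) says that this density has score $s_n/b_n$.

Put $\mathcal J=L+t_0^2L\Upsilon$. We have $(\nabla_x+\nabla_y)\log q_t=-\frac t2H(x)\xi$, so Lemma 1(b) gives
$$\Gamma_x[(\nabla_x+\nabla_y)\log p]\le C\mathcal J.$$
The holding probability $\rho(x)=1-\iint p(x,t,x+z)\,dz\,dt$ is at least $1/2$. It is Lipschitz, with $\nabla\rho=-\iint(\nabla_x+\nabla_y)p$ and $|\nabla\rho|^2\le C\mathcal J$. Define
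$$e_n=\begin{cases}b_n\nabla\log\rho(x_n),&\tau_{n+1}=0,\\[2pt]\big[b_n(\nabla_x+\nabla_y)\log p+(b_{n+1}-b_n)\nabla_y\log p\big](x_n,\tau_{n+1},x_{n+1}),&\tau_{n+1}>0.\end{cases}$$
Given $\mathcal G_n$, the weight $b_{n+1}$ depends only on $\tau_{n+1}$. Since $\int\nabla_yp\,dy=0$, we have $\mathbb E[e_n\mid\mathcal G_n,x_n]=0$. Set
$$s_0=0,\qquad s_{n+1}=\mathbb E[s_n+e_n\mid\mathcal G_{n+1},x_{n+1}].$$

We verify (20) by induction. Let $\Phi(\tau,y)=\phi_1(\tau)\phi_2(y)$, with $\phi_1$ bounded and $\phi_2\in C_c^\infty$. The function
$$\chi(x)=\rho(x)\Phi(0,x)+\iint\Phi(t,x+z)\,p(x,t,x+z)\,dz\,dt$$
is bounded and Lipschitz. Differentiate it, multiply by $b_n$, and add the identity $0=\iint(b_{n+1}-b_n)\nabla_y(\Phi p)\,dy\,dt$. With $\Phi$ evaluated at $(\tau_{n+1},x_{n+1})$, this gives
$$b_n\nabla\chi(x_n)=\mathbb E[b_{n+1}\nabla_y\Phi+\Phi\,e_n\mid\mathcal G_n,x_n].$$
Now (20) at time $n$ gives $\mathbb E[b_{n+1}\nabla_y\Phi+\Phi\,(s_n+e_n)\mid\mathcal G_n]=0$. As $\phi_1$ and $\phi_2$ are arbitrary, (20) holds at time $n+1$.

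**Step 2: the total change of the score.** By orthogonality,
$$\mathbb E|s_n+e_n-s_{n+1}|^2=\mathbb E|s_n|^2+\mathbb E|e_n|^2-\mathbb E|s_{n+1}|^2.$$
Summing over $n<N$ gives $\sum\mathbb E|s_{n+1}-s_n|^2\le4\sum\mathbb E|e_n|^2$.

The only part of $e_n$ whose second moment is not already bounded by $C\mathcal J$ is $(b_{n+1}-b_n)\nabla_y\log q_t=-(b_{n+1}-b_n)\xi/t$. Since $b_{n+1}-b_n\le t^2/T_*$, its square is at most $(b_{n+1}-b_n)|\xi|^2/T_*$. The increments of $b_n$ sum to at most one. The expected maximum of $|\xi|^2$ over $N$ iterations is at most $C(d+\log N)$. Hence
$$\sum_{n<N}\mathbb E|s_{n+1}-s_n|^2\le C\Big(N\mathcal J+\frac{d+\log N}{T_*}\Big).\tag{21}$$

**Step 3: the time spent at level $j\ge1$.** Fix a record up to time $n$ with $T_n\ge T_*$. Let $\nu$ be the conditional density of $x_n$, whose score is $s=s_n$. Let $\psi(t,y)$ be the value of $s_{n+1}$ when $(\tau_{n+1},x_{n+1})=(t,y)$. Then
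$$\int\Gamma_x[\psi-s(x)]\,\nu(dx)\le\mathbb E\big[|s_{n+1}-s_n|^2\mid\mathcal G_n\big].$$

Let $\psi'$ be the projection of $\psi$ onto a large ball. For $t\in I_{j-1}$, apply Lemma 2 with $w=A\psi'$, $r=s-w$ and
$$\zeta_t=\min\{1,(3-4\bar a_t)_+\}\cdot\min\{1,(8\omega_j-1)_+\}.$$
This cutoff is $(C/t_j)$-Lipschitz. Where it is nonzero we have $\omega_j>1/8$, so (7) applies with $z=s(x)$. By (6), at each point of level $j$ it equals one for at least half of all $t\in I_{j-1}$. Average over $t$, and let the radius of the ball tend to infinity. We obtain
$$\mathbb P(J(x_n)=j\mid\mathcal G_n)\le C\theta(t_j)\Big(1+2^{-j}t_0^2\,\mathbb E\big[|s_{n+1}-s_n|^2\mid\mathcal G_n\big]\Big)\quad\text{on }\{T_n\ge T_*\}.\tag{22}$$

It remains to count the times with $T_n<T_*$. By (5), from a state of level $j$ the chain accepts a move with scale in $I_j$ with probability at least $c2^{-j}$. At most $1+4T_*/t_j^2$ such moves can start while $T_n<T_*$. The expected number of these times at level $j$ is therefore at most $C2^j(1+T_*/t_j^2)$.

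Let $N_j=\#\{n<N:J(x_n)=j\}$, and write $T_*=\vartheta t_0^2$. Combining the last bound with (21) and (22) gives
$$\mathbb EN_j\le C\Big[2^j+8^j\vartheta+\theta(t_j)N+2^{-j}\theta(t_j)\,t_0^2\mathcal J N+2^{-j}\theta(t_j)\frac{d+\log N}\vartheta\Big].\tag{23}$$

**Step 4: summing over levels.** This is the only step that uses $t_0^2K\le\varepsilon$. First,
$$\theta(t_j)\,t_0^2\mathcal J\le2t_0^4FL+2t_0^6LF\Upsilon\le4\varepsilon.$$
Second, if level $j$ is nonempty, Lemma 1(a) gives $t_j^2L\le4t_j^3L\sqrt\Upsilon\le4(t_j^2K)^{3/2}$. Hence $\theta(t_j)\le5\varepsilon8^{-j}$.

The threshold $T_*$ is only a device of the proof, so it may depend on $j$. Choosing $\vartheta=2^{-7j/2}\sqrt{d+\log N}$ in (23) gives
$$\mathbb EN_j\le C\big(2^j+2^{-j/2}\sqrt{d+\log N}+2^{-j}\varepsilon N\big).$$
Sum over $j\ge1$ with $2^j\le d^{1/4}$. The expected number of times $n<N$ with $x_n\notin G$ is then at most $C(\sqrt{d+\log N}+\varepsilon N)$. This is at most $N/2$ if $\varepsilon$ is small and $N=\lceil C'\sqrt d\rceil$ with $C'$ large.

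From $G$, a move with scale in $I_0$ has probability at least a universal constant. Thus $\mathbb E_xM_N\ge cN$ for every $x$. Since $M_N\le N$, we get $\mathbb E_xe^{-M_N/N}\le1-c/2$. The Markov property gives $\mathbb E_xe^{-M_n/N}\le e^{-(c/2)\lfloor n/N\rfloor}$. Markov's inequality now yields $\mathbb P_x(M_n\le cn/4)\le2e^{-cn/(4N)}$. ∎

### 4.6 Proof of Lemma 4

As in Qin (2026), small scales take over where large ones fail. We combine the scales through a Hardy-type inequality. Part (b) is a hitting-time version of the spectral profile method of Goel, Montenegro and Tetali (2006). In this section $\|\cdot\|$ is the norm of $L^2(\Pi)$.

**Step 1: a Hardy-type inequality.** Apply Lemma 2 with $\nu=\pi$, $w=-\nabla f$ and $r=0$. The term containing $\nabla w$ can be absorbed into the left side. This leaves $\|\zeta\|^2\le Ct^4F\|\nabla\zeta\|^2$.

Fix an integer $n\ge1$ and a bounded Lipschitz function $\chi$. Let $Y_i$ be the $\Pi$-integral of $\chi^2$ over $\{\bar a_t\le\frac12+\frac i{4n}\}$. Take $\zeta$ to be $\chi$ times a piecewise linear cutoff in $\bar a_t$ between two consecutive thresholds. The cutoff is $(Cn/t)$-Lipschitz, so
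$$Y_i\le C_1t^2F\big(n^2Y_{i+1}+t^2\|\nabla\chi\|^2\big)\qquad(0\le i<n).\tag{24}$$
With $n=2$, this gives $Y_0\le Ct^4F\,(F\|\chi\|^2+\|\nabla\chi\|^2)$.

Average this bound over $t\in I_{j-1}$ and use (6). Then multiply by $8^j$ and sum over $j\ge1$. For small $\varepsilon$ we obtain
$$\int_{G^c}8^J\chi^2d\Pi\le\tfrac12\big(\|\chi\|^2+t_0^2\|\nabla\chi\|^2\big).\tag{25}$$
By density, (25) holds for all $\chi\in H^1(\Pi)$.

**Step 2: comparison with the diffusion.** We claim that for every bounded $\psi$ there is $u\in H^1(\Pi)$ such that
$$t_0^2\|\nabla u\|^2+\int2^{-J}(\psi-u)^2d\Pi\le C\mathcal E(\psi).\tag{26}$$
Put $\phi=A\psi$. Using (7) with $j=J(x)$ and $z=\psi(x)$, we get
$$\int\big[2^{-J}(\phi-\psi)^2+8^{-J}t_0^2|\nabla\phi|^2\big]d\Pi\le C\mathcal E(\psi).\tag{27}$$

Let $\mathcal L$ be the Langevin generator, and set $u=(I-t_0^2\mathcal L)^{-1}\phi$. Since $\phi-u=-t_0^2\mathcal Lu$,
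$$\Sigma:=\|\phi-u\|^2+t_0^2\|\nabla u\|^2=t_0^2\int\langle\nabla\phi,\nabla u\rangle\,d\Pi.$$
Apply (25) to each $\partial_iu$, and then the Bochner inequality in (A2). This gives
$$t_0^2\int8^J|\nabla u|^2d\Pi\le2\big(t_0^2\|\nabla u\|^2+t_0^4\|\mathcal Lu\|^2\big)=2\Sigma.$$
By Cauchy–Schwarz and (27), we have $\Sigma\le C\sqrt{\mathcal E(\psi)\Sigma}$. Hence $\Sigma\le C\mathcal E(\psi)$, and (26) follows from (27).

**Step 3: part (a).** By (26) and Lemma 1(a),
$$\operatorname{Var}_\Pi\psi\le2\operatorname{Var}_\Pi u+2\|\psi-u\|^2\le C\big(C_{\rm P}/t_0^2+d^{1/4}\big)\mathcal E(\psi).$$
By (4), we have $C_{\rm P}/t_0^2\ge\sqrt d$. Bounded functions are dense in $L^2(\Pi)$, so (a) follows. So does the first assertion of (b), because $C_{\rm P}\le1/m$.

**Step 4: part (b).** Let $\psi$ be bounded and vanish outside $S$, and take $u$ from (26). The variational formula for entropy and the log-Sobolev inequality give
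$$\ell\int_Su^2d\Pi\le\operatorname{Ent}_\Pi(u^2)+\|u\|^2\log\int e^{\ell\mathbf 1_S}d\Pi\le\frac2m\|\nabla u\|^2+\|u\|^2.$$
By (25) and (26),
$$\|u\|^2\le2\int_Gu^2d\Pi+t_0^2\|\nabla u\|^2\le4\int_G\psi^2d\Pi+C\mathcal E(\psi).$$
Also, $\int_G\psi^2d\Pi\le2\int_Su^2d\Pi+C\mathcal E(\psi)$. Combine these three bounds and use $\ell\ge16$. For small $c_2$, the result is
$$\mathcal E(\psi)\ge2\lambda\int_G\psi^2d\Pi,\qquad\lambda:=c_2\min\{1,mt_0^2\ell\}\in[\gamma,1/2].\tag{28}$$

Let $V(x)=\mathbb E_x(1-\lambda)^{-\Theta_S}$. Define $V_k$ in the same way, counting only visits at times less than $k$. Then $V_k$ is bounded, equals one outside $S$, and increases to $V$. On $S$ we have $(1-\lambda\mathbf 1_G)V_k=PV_{k-1}\le PV_k$. Hence $\psi=V_k-1\ge0$ satisfies
$$\mathcal E(\psi)\le\lambda\int_G(\psi^2+\psi)\,d\Pi.$$
Comparing with (28) gives $\int_G\psi^2d\Pi\le\int_G\psi\,d\Pi$. By Cauchy–Schwarz, both integrals are at most $\Pi(S)$, and so $\mathcal E(\psi)\le\Pi(S)$.

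Since $\Pi(S)\le1/2$, we have $\|\psi\|^2\le2\operatorname{Var}_\Pi\psi\le2e^{-\ell}/\gamma\le1$. Letting $k\to\infty$ gives $\|V-1\|\le1$. The set $S'=\{V>1+e^\ell\}\subseteq S$ therefore has measure at most $e^{-2\ell}$. For $x\notin S'$ we have $\mathbb E_xe^{\lambda\Theta_S}\le V(x)\le e^{2\ell}$. Jensen's inequality gives
$$\mathbb E_xe^{\gamma\Theta_S}\le e^{2\ell\gamma/\lambda}\le\exp(2+2mt_0^2\ell).\qquad∎$$

### 4.7 Proof of Lemma 5

Generate the scales and noises for all $n$ iterations in advance, and condition on the scales. For each subset of the iterations, consider the unadjusted chain that makes exactly those moves. The point $x_n$ is the endpoint of one of these $2^n$ chains.

Fix one of them, with step sizes $h_1,\dots,h_k$ and partial sums $\sigma_i=h_1+\dots+h_i$, and suppose that $2\sigma_k\ge T_\circ$. Write $Q(x,\cdot)$ for the law of its endpoint when it starts from $x$. We show that
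$$Q(x_0,S)^2\le2e\,(\Pi Q)(S)\qquad\text{and}\qquad(\Pi Q)(S)\le3^{k/4}\,\Pi(S)^{1/2}.\tag{29}$$
The lemma then follows by a union bound, because $2^n\sqrt{2e}\,3^{n/8}\le e^{2n}$.

**First bound in (29).** We use coupling by a change of measure (Arnaudon, Thalmaier and Wang, 2006; see also Altschuler and Talwar, 2023). The map $\Psi_i=\mathrm{id}-h_i\nabla f$ is $e^{-mh_i}$-Lipschitz. Put
$$\Omega=\sum_ih_ie^{2m\sigma_i}\ge\frac{e^{mT_\circ}-1}{2m},\qquad b_i=\Omega^{-1}\sum_{i'>i}h_{i'}e^{2m\sigma_{i'}}.$$
Let $X_i$ be the chain from $x_0$. Let $X_i'$ start from a point $x'$ and use the same noise, with the additional displacement
$$v_i=(1-b_i/b_{i-1})\big(\Psi_i(X_{i-1})-\Psi_i(X'_{i-1})\big)$$
in step $i$. By induction,
$$|X_i-X_i'|\le b_ie^{-m\sigma_i}|x_0-x'|,\qquad|v_i|\le(b_{i-1}-b_i)e^{-m\sigma_i}|x_0-x'|.$$
Thus $X_k'=X_k$ and $\sum_i|v_i|^2/(2h_i)\le|x_0-x'|^2/(2\Omega)$.

The displacements are predictable. So the likelihood ratio of the displaced path law, with respect to the undisplaced path law from $x'$, has second moment at most $\exp(|x_0-x'|^2/(2\Omega))$. This is at most $e$ when $|x'-x^\star|^2\le2d/m$. For such $x'$, Cauchy–Schwarz gives $Q(x_0,S)^2\le e\,Q(x',S)$. By (A3), these $x'$ have $\Pi$-measure at least $1/2$, and integrating over them proves the bound.

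**Second bound in (29).** We combine Girsanov's theorem with the Lyons–Zheng decomposition, as Qin (2026) does for a single step. Let $dX_s=-\nabla f(X_s)\,ds+\sqrt2\,dB_s$ be stationary on $[0,\sigma_k]$. For $s\in[\sigma_{i-1},\sigma_i)$, put $D_s=\nabla f(X_s)-\nabla f(X_{\sigma_{i-1}})$, and let $\mathcal M=2^{-1/2}\int_0^{\sigma_k}\langle D_s,dB_s\rangle$.

By (A4), we have $|D_s|^2\le\frac12(O_i^2+\hat O_i^2)$. Here $O_i$ and $\hat O_i$ are the oscillations over the $i$th interval of the forward and backward martingales. On that interval, the quadratic variation of each has trace at most $2F^2h_i$. By (A5), conditionally on the past, $\mathbb P(O_i\ge a)\le2e^{-a^2/(16F^2h_i)}$. Since $96F^2h_i^2\le1$, the conditional expectation of $e^{3h_iO_i^2}$ is at most $3$. The same holds for $\hat O_i$ in reversed time. Therefore
$$\mathbb Ee^{6\langle\mathcal M\rangle}\le\Big(\mathbb Ee^{3\sum_ih_iO_i^2}\;\mathbb Ee^{3\sum_ih_i\hat O_i^2}\Big)^{1/2}\le3^k.$$

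Novikov's condition holds. Under the density $\mathcal Z=e^{\mathcal M-\langle\mathcal M\rangle/2}$, the drift is frozen on each interval, so $X_{\sigma_k}$ has law $\Pi Q$. Moreover,
$$\mathbb E\mathcal Z^2\le\big(\mathbb Ee^{4\mathcal M-8\langle\mathcal M\rangle}\big)^{1/2}\big(\mathbb Ee^{6\langle\mathcal M\rangle}\big)^{1/2}\le3^{k/2}.$$
Cauchy–Schwarz now gives $(\Pi Q)(S)=\mathbb E[\mathcal Z\mathbf 1_S(X_{\sigma_k})]\le3^{k/4}\Pi(S)^{1/2}$. ∎

### 4.8 Proof of Theorem 2

Part (a) follows from Lemma 4(a) and Section 2.1.

For part (b), let $t^2=2h=2c/(Fn^2)$, where $2c\le\min\{\varepsilon,1/(eC_1)\}$. Iterating (24) with $\chi=1$ gives
$$\Pi(\bar a_t\le1/2)\le e^{-n}.$$
Let $\mathcal E_t$ be the Dirichlet form of lazy MALA with this step size. For $0\le\psi\le\beta$, put $\phi=Q_t\psi/\max\{\bar a_t,1/2\}$. On $\{\bar a_t>1/2\}$, apply (12) to $\psi$ minus a constant. This gives
$$(\phi-\psi)^2(x)+t^2|\nabla\phi(x)|^2\le C\int(\psi(y)-\psi(x))^2\alpha_tq_t\,dy.$$
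Elsewhere, the left side is at most $C\beta^2$. The Poincaré inequality for $\phi$ and the bound (4) yield
$$\operatorname{Var}_\Pi\psi\le\mathcal K\big(\mathcal E_t(\psi)+\beta^2e^{-n}\big),\qquad\mathcal K=C\,C_{\rm P}Fn^2.$$

Let $\psi_k$ be the density of the $k$th iterate with respect to $\Pi$. Then $0\le\psi_k\le\beta$. By reversibility and laziness, $\operatorname{Var}_\Pi\psi_{k+1}\le\operatorname{Var}_\Pi\psi_k-\mathcal E_t(\psi_k)$. Hence
$$\operatorname{Var}_\Pi\psi_k\le\beta e^{-k/\mathcal K}+\mathcal K\beta^2e^{-n}.$$
For the stated $n$ and $k$, both terms are at most $\delta^2$. The total variation distance is at most $\frac12\sqrt{\operatorname{Var}_\Pi\psi_k}\le\delta$. ∎

## 5 Discussion

Drawing the proposal scale at random removes the polynomial gap between the warm-start rate $\kappa\sqrt d$ of MALA and its rate from a worst-case start. The proof uses the randomness twice. Small scales let the chain leave states where large proposals are rejected. Averaging over a continuum of scales also bounds the Fisher information created by the accept-reject step, uniformly over the state space.

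Several questions remain. We do not know whether $K$ can be replaced by $F$ in Theorem 1. The only obstacle in our proof is the term $t_0^2L\Upsilon$ in Lemma 1(b). We have not proved lower bounds for random step sizes, and we have not optimized the constants. Finally, Lemmas 1 and 2 rely on convexity, so targets that satisfy only a log-Sobolev inequality would need a different argument.

## Appendix A. Some standard facts

**(A1)** (Nesterov, 2004, Theorem 2.1.5.) If $f$ is convex and $L$-smooth, then
$$f(z)-f(y)-\langle\nabla f(y),z-y\rangle\ge\frac{|\nabla f(z)-\nabla f(y)|^2}{2L}.$$
Consequently, $\langle\nabla f(z)-\nabla f(y),z-y\rangle\ge|\nabla f(z)-\nabla f(y)|^2/L$.

**(A2)** (Bakry, Gentil and Ledoux, 2014.) Let $\mathcal Lu=\operatorname{tr}\nabla^2u-\langle\nabla f,\nabla u\rangle$, viewed as a self-adjoint operator on $L^2(\Pi)$. If $f$ is convex, the Bochner inequality $\int|\nabla^2u|^2d\Pi\le\int(\mathcal Lu)^2d\Pi$ holds on the domain of $\mathcal L$. If $m>0$, then $C_{\rm P}\le1/m$ and $\operatorname{Ent}_\Pi(u^2)\le\frac2m\int|\nabla u|^2d\Pi$. In particular, the standard Gaussian measure satisfies the Poincaré inequality with constant one.

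**(A3)** (Dwivedi et al., 2019, Sections 5.1 and 5.3.) If $m>0$, then $\mathbb E_\Pi|x-x^\star|^2\le d/m$. For $s\in(0,1/2)$, we have $m|x-x^\star|^2\le C(d+\log(1/s))$ with $\Pi$-probability at least $1-s$.

**(A4)** (Lyons and Zheng, 1988; Fukushima, Oshima and Takeda, 2011, Theorem 5.7.1.) Let $X$ be the stationary Langevin diffusion on $[0,T]$, and let $u\in H^1(\Pi)$. Then
$$u(X_s)-u(X_{s'})=\tfrac12(N_s-N_{s'})+\tfrac12(\hat N_{T-s}-\hat N_{T-s'}).$$
Here $N_s=\sqrt2\int_0^s\langle\nabla u(X),dB\rangle$, and $\hat N$ is the corresponding martingale of the time-reversed diffusion. We apply this to the coordinates of $\nabla f$.

**(A5)** (See Pinelis, 1994.) Let $N$ be a continuous vector martingale with $N_0=0$ and $\operatorname{tr}\langle N\rangle_T\le v$. Then $\mathbb P(\sup_{s\le T}|N_s|\ge a)\le2e^{-a^2/(2v)}$. This follows from Itô's formula, which shows that $\cosh(\lambda|N_s|)\,e^{-\lambda^2\operatorname{tr}\langle N\rangle_s/2}$ is a supermartingale.

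## References

- J. Altschuler and S. Chewi. Faster high-accuracy log-concave sampling via algorithmic warm starts. *J. ACM* 71(3), 2024.
- J. Altschuler and K. Talwar. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. *COLT*, 2023.
- M. Arnaudon, A. Thalmaier and F.-Y. Wang. Harnack inequality and heat kernel estimates on manifolds with curvature unbounded below. *Bull. Sci. Math.* 130, 2006.
- D. Bakry, I. Gentil and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.
- R. Basu, J. Hermon and Y. Peres. Characterization of cutoff for reversible Markov chains. *Ann. Probab.* 45, 2017.
- N. Blachman. The convolution inequality for entropy powers. *IEEE Trans. Inform. Theory* 11, 1965.
- F. Chen, S. Chewi, A. Rakhlin and M. Zhang. Exact simulation of diffusions and improved algorithms for log-concave sampling. arXiv:2608.05022, 2026.
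- Y. Chen, R. Dwivedi, M. Wainwright and B. Yu. Fast mixing of Metropolized Hamiltonian Monte Carlo: Benefits of multi-step gradients. *JMLR* 21, 2020.
- Y. Chen and K. Gatmiry. A simple proof of the mixing of Metropolis-adjusted Langevin algorithm under smoothness and isoperimetry. arXiv:2304.04095, 2023.
- S. Chewi, C. Lu, K. Ahn, X. Cheng, T. Le Gouic and P. Rigollet. Optimal dimension dependence of the Metropolis-adjusted Langevin algorithm. *COLT*, 2021.
- R. Dwivedi, Y. Chen, M. Wainwright and B. Yu. Log-concave sampling: Metropolis-Hastings algorithms are fast. *JMLR* 20, 2019; arXiv:1801.02309.
- M. Fukushima, Y. Oshima and M. Takeda. *Dirichlet Forms and Symmetric Markov Processes*, 2nd ed. De Gruyter, 2011.
- S. Goel, R. Montenegro and P. Tetali. Mixing time bounds via the spectral profile. *Electron. J. Probab.* 11, 2006.
- S. Grazzi, S. Livingstone and L. Riou-Durand. On randomized step sizes in Metropolis-Hastings algorithms. arXiv:2601.19710, 2026.
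- Y. T. Lee, R. Shen and K. Tian. Logsmooth gradient concentration and tighter runtimes for Metropolized Hamiltonian Monte Carlo. *COLT*, 2020.
- Y. T. Lee, R. Shen and K. Tian. Lower bounds on Metropolized sampling methods for well-conditioned distributions. *NeurIPS*, 2021.
- T. Lyons and W. Zheng. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158, 1988.
- Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.
- OpenAI. Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint, 2026.
- I. Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. *Ann. Probab.* 22, 1994.
- Q. Qin. A spectral gap for Metropolis-adjusted Langevin algorithm with a uniformly randomized step size. arXiv:2609.05847, 2026.
- G. Roberts and R. Tweedie. Exponential convergence of Langevin distributions and their discrete approximations. *Bernoulli* 2, 1996.
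- A. Stam. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Information and Control* 2, 1959.
- F.-Y. Wang. Integration by parts formula and shift Harnack inequality for stochastic equations. *Ann. Probab.* 42, 2014.
- K. Wu, S. Schmidler and Y. Chen. Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. *JMLR* 23, 2022.
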